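# The Optimal Source–Target Trade-off for Multitask Representation Learning in Linear MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Huang and Du (2021) showed that a $d$-dimensional representation of $D$-dimensional inputs, learned from $T$ linear MDPs, lowers the cost of solving a new MDP with a generative model. Summed over the $H$ levels, their theorem requires $\tilde O(\kappa dH^5/\epsilon^2)$ target queries and $\tilde O(d^2D^2H^5/\epsilon^2)$ source queries, where $\kappa\ge d$ is a coverage constant. We determine the optimal trade-off in their model. Let $A$ be the number of actions and $\ell_q=\min\{q,\log_2A\}$. For small $\epsilon$, with $n$ target queries and $N\gtrsim dD$ queries per source, an $\epsilon$-optimal policy can be learned if and only if
$$n\gtrsim \frac{d\ell_dH^3}{\epsilon^2}\qquad\text{and}\qquad nH+\frac{NT}{d}\gtrsim\frac{D\ell_DH^4}{\epsilon^2},$$
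up to logarithmic factors. With few actions, the target cost is thus nearly linear in $d$ and the source cost is nearly linear in $dD$. The upper bound uses only part of the original assumptions, and the lower bound holds under the full task diversity assumption. We also give guarantees for every $\epsilon\le H$, for all initial states at once, and for nonlinear representations.

## 1 Introduction

Related reinforcement learning (RL) tasks often depend on the same few features of a large observation. An agent can estimate these features on source tasks and then fit only a small linear model on a target task.

Lu, Huang and Du [1] analyzed this procedure for linear MDPs with a generative model. Their Theorem 1 bounds the sub-optimality on the target by
$$\tilde O\left(H^2\sqrt{\frac{\kappa d}{n'}+\frac{d^2D^2}{N'T}+\frac{d^2D}{N'}}\right),\qquad\text{provided } N'\gtrsim d^2D^2 .$$
Here $n'$ and $N'$ count samples *per level*, and $\kappa$ is the inverse of the least eigenvalue of the target feature covariance. The last term does not shrink as tasks are added, and no lower bound is given. This leaves the following question.

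<center><b>Which source and target budgets are necessary and sufficient for transfer?</b></center>

### 1.1 Our Contributions

- **Upper bound.** Theorem 1 improves the dependence on $d$, $D$ and $H$. It removes $\kappa$ from the target cost, and the minimum budget per source no longer depends on $\epsilon$.
- **Matching lower bound.** Theorem 2 shows that the source and target costs are both optimal, even for learners that interleave their queries adaptively.
- **Transfer without error amplification.** Regression on approximate features can inflate their error by $\sqrt d$. We avoid this with a penalized design in the ambient space. A second pass with frozen designs then reduces $D^2$ to $D\log A$.

The table counts all queries, omits logarithms, and uses the assumptions of [1]. The quantities $\rho\le\sqrt D$ and $\epsilon_0$ are defined in Sections 4 and 5.

| | Target, $n$ | All sources, $NT$ | Each source, $N$ |
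|---|---|---|---|
| [1, Theorem 1] | $\kappa dH^5/\epsilon^2$ | $d^2D^2H^5/\epsilon^2$ | $d^2DH^5/\epsilon^2+d^2D^2H$ |
| Theorem 1(a), $\epsilon\le H$ | $d\ell_dH^3/\epsilon^2+d^2H$ | $dD^2(H^4/\epsilon^2+\rho^2H^2)$ | $dD$ |
| Theorem 1(b), $\epsilon\le\epsilon_0$ | $d\ell_dH^3/\epsilon^2$ | $dD\ell_DH^4/\epsilon^2$ | $dD$ |
| Theorem 2 (lower bound) | $d\ell_dH^3/\epsilon^2$ | $dD\ell_DH^4/\epsilon^2$, unless $n\gtrsim D\ell_DH^3/\epsilon^2$ | |

Our rows concern any one initial state. A guarantee for all initial states at once, as in [1], adds $d^2H^2/\epsilon^2$ to $n$ and $dD^2H^2/\epsilon^2$ to $NT$. We prove matching lower bounds for these terms too.

## 2 Related Work

Shared linear representations in supervised learning are studied in [2, 3, 4]. In RL, [5, 6] bound the joint regret of tasks learned together, and [7] treats low-rank rewards. The works [8, 9, 10] study transfer in low-rank MDPs to online or offline targets. They use a realizable class of transition models, which is not available here. Sam, Chen and Yu [11] prove source lower bounds in terms of a transferability coefficient. To our knowledge, no earlier work identifies the optimal budgets in the model of [1].

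For one discounted linear MDP with known features, Kitamura et al. [12] use variance-weighted optimal design to obtain $\tilde O(d^2H^3/\epsilon^2)$ queries for $\epsilon\le1/H$. This matches the lower bound of Weisz et al. [13]. The $\sqrt d$ amplification of feature error is analyzed in [14].

Several of our tools come from other work.

- The planner adapts the tabular, discounted method of Chen, Lu and Zhang [15]. Dyadic value increments, slow optimistic updates and a quadratic potential that certifies the policy all appear there. Truncated updates appear earlier in [16]. We combine these with the variance weighting of [12].
- Penalizing the complement of an estimated subspace is used for bandits in [17], and regularized designs are used in [18]. The exchange argument for designs is classical; see [19].
- We dominate the transition kernel by a barycentric spanner [20], a device used for low-rank MDPs in [21].
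- Our hard target combines a hypercube bandit with a slowly leaking state, in the spirit of [13].

## 3 Problem Setup

### 3.1 Notations

The state set $\mathcal S$ and action set $\mathcal A$ are finite but arbitrarily large. Put $A=|\mathcal A|\ge2$ and $\mathcal X=\mathcal S\times\mathcal A$. For $v:\mathcal S\to\mathbb R$, let $Pv(x)$ and $\mathrm{Var}_x(v)$ be its mean and variance under $P(\cdot|x)$, and let $\|v\|_P=\max_xP|v|(x)$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\sigma_d(\cdot)$ is the $d$-th singular value.

For $\epsilon\in(0,H]$ and $\delta\in(0,1)$, set
$$L=\lfloor\log_2H\rfloor+1,\quad \eta=\frac{\epsilon}{10^5LH},\quad\beta=\frac{\epsilon}{100H^2},\quad \iota=\log\frac{10^4dH^3}{\epsilon\delta},\quad\iota'=\iota+\log A .$$
The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants. We write $X\gg Y$ for $X\ge C\iota^3Y$, and $\tilde O$ hides powers of $\iota$.

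### 3.2 Linear MDP

The agent knows a map $\xi:\mathcal X\to\mathbb R^D$. An unknown $d$-dimensional subspace $U\subseteq\mathbb R^D$ defines $\mathcal F=\{\xi(\cdot)^\top\theta:\theta\in U\}$. A task is a pair $(r,P)$ with $|r|\le1$, $r\in\mathcal F$, and $P(s'|\cdot)\in\mathcal F$ for every $s'$. Hence $Pv\in\mathcal F$ for every $v$, and in particular $1\in\mathcal F$. As in [1], $r$ and $P$ do not depend on the level.

We index values by the number of remaining steps. For the target, $V^*_0=0$, $Q^*_{k+1}=r+PV_k^*$ and $V^*_{k+1}=\max_aQ^*_{k+1}$. A Markov policy plays $\pi_k(s)$ when $k$ steps remain, and its value is $V_k^\pi$. A policy is $\epsilon$-optimal at $s$ if $V_H^*(s)-V_H^\pi(s)\le\epsilon$.

### 3.3 Multitask Learning Procedure

The agent makes at most $N$ queries in total to each of $T$ sources, and $n$ queries in total to the target. The source phase uses the $D$ *basis pairs* whose features are $e_1,\dots,e_D$ (Assumption 2).

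**Algorithm 1 (source tasks).**

1. Query every source at every basis pair in three batches of size $\lfloor N/(3D)\rfloor$. Let $Y_1,Y_2,Y_3\in\mathbb R^{D\times T}$ hold the average rewards.
2. Let $O\in\mathbb R^{T\times d}$ hold the top $d$ right singular vectors of $Y_1$.
3. Return $\hat F=Y_2O$ and $\hat F'=Y_3O$. Also return the orthogonal projection $R$ whose kernel is spanned by the columns of $\hat F$ and the all-ones vector $\mathbf 1$.

The target phase uses two routines, and each call draws fresh samples.

**Fit$(y,u,v,\gamma)$** takes a response $y$ computed from a query, a weight $u:\mathcal X\to[1,\infty)$, a noise level $v\ge1$ and an accuracy $\gamma\le1$. A *uniform* call uses $m=\lceil Cvd^2\iota/\gamma^2\rceil$ queries. A *pointwise* call uses $m=\lceil Cvd\iota'/\gamma^2\rceil$. With $z_x=\xi(x)/u(x)$, it chooses $x_1,\dots,x_m$ to maximize the determinant of
$$\Lambda=\sum_{i=1}^mz_{x_i}z_{x_i}^\top+\frac mdR,$$
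breaking ties by a fixed rule. It queries these pairs and returns $\hat f=\xi^\top\hat\theta$, where
$$\hat\theta=\arg\min_{\theta\in\mathbb R^D}\sum_{i=1}^m\frac{(\xi(x_i)^\top\theta-y_i)^2}{u(x_i)^2}+\frac md\|R(\theta-o)\|^2 .$$
The offset $o$ is zero except in Algorithm 3.

**Weight$(g,b)$** starts from $u\equiv2\sqrt b$ and repeats the following step $\log_2(4b)$ times. Make the uniform calls $p_1=\mathrm{Fit}(g(s'),u,16b,1/40)$ and $p_2=\mathrm{Fit}(g(s')^2/b,u,16b,1/40)$. Clip $p_1$ to $[-2b,2b]$, and update
$$u^2\leftarrow\max\{1,\;p_2-p_1^2/b+u/4\}.$$

For $k\ge1$, let $b_k$ be the largest power of two dividing $k$, and put $k^-=k-b_k$. Let $\mathcal C(k)=\{k,k^-,(k^-)^-,\dots,0\}$ and $\mathcal C(0)=\{0\}$.

**Algorithm 2 (target task).** Set $\hat V_0=\underline V_0=0$ and $u_0\equiv1$, and choose any $\pi_0$. Let $\hat f_0=\mathrm{Fit}(\tilde r,u_0,\sigma^2,\eta/2)$, where $\tilde r$ is the observed reward and $\sigma$ bounds its noise. For $k=0,\dots,H-1$:

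1. If $k\ge1$, set $g_k=\hat V_k-\hat V_{k^-}$, $u_k=\mathrm{Weight}(g_k,b_k)$ and $\hat f_k=\mathrm{Fit}(g_k(s'),u_k,16b_k,\eta/2)$.
2. Set $\hat Q_{k+1}=\sum_{j\in\mathcal C(k)}(\hat f_j+\eta u_j)$.
3. Let $\hat V_{k+1}(s)$ be $\max_a\hat Q_{k+1}(s,a)$ clipped to $[\hat V_k(s)-2,\hat V_k(s)+2]$.
4. Set $\underline V_{k+1}=\max\{\underline V_k-1,\ \hat V_{k+1}-E_{k+1}\}$. At states where the second entry is strictly larger, let $\pi_{k+1}$ be greedy for $\hat Q_{k+1}$. Elsewhere let $\pi_{k+1}=\pi_k$.

The correction in step 4 is $E_k=20\eta\sum_b\Psi_{b,k}$, summed over the $L$ powers of two $b\le H$, where
$$\Psi_{b,k}=4(\hat V_j+\hat V_{j-b})-\frac{(\hat V_j-\hat V_{j-b})^2}{b}+20j+25k,\qquad j=b\lfloor k/b\rfloor,\quad \hat V_{-b}=0 .$$
The calls that produce the $\hat f_k$ are the *main calls*. They are uniform if $\ell_d=d$ and pointwise otherwise.

**Algorithm 3 (two passes, for few actions).**

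1. Run Algorithm 2 with $\sqrt D\eta$ in place of $\eta$ and with all calls uniform. Keep its weights $u_k$ and its fits $\bar f_k=\xi^\top\bar\theta_k$.
2. Run Algorithm 2 again with $\eta$. Reuse the weights $u_k$ instead of calling Weight, and use the offset $o_k=\hat F'\hat F^\dagger\bar\theta_k$ in main call $k$.

We count queries only and make no claim about running time.

## 4 Assumptions

**Assumption 1 (generative model).** A query at $x$ returns, with fresh randomness, a state $s'\sim P(\cdot|x)$ and a reward $\tilde r$ with mean $r(x)$ and $|\tilde r-r(x)|\le\sigma$. We take $\sigma\ge1$.

**Assumption 2 (inputs).** We have $\|\xi(x)\|\le1$ for all $x$, and each $e_i$ equals $\xi(x)$ for some $x$.

For $f=\xi^\top\theta$, write $\theta(f)=\theta$. Its coordinates are values of $f$, so $\|\theta(f)\|\le\sqrt D\|f\|_\infty$ and $\theta(1)=\mathbf 1\in U$.

**Assumption 3 (diversity and regularity).** For some $\nu,W\ge1$, the source reward matrix $\Theta=[\theta(r_1),\dots,\theta(r_T)]$ satisfies $\sigma_d^2(\Theta)\ge T/\nu$, and the target satisfies $\|\theta(Q_k^*)\|\le WH$ for $k\le H$.

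Assumptions 1 and 2 are made in [1]. Assumption 5.2 of [1] asks for diverse optimal weight vectors at every level. It implies Assumption 3 with $\nu=O(d)$ and $W=O(1)$, and we use its diversity condition only at the last level. If the diversity lies in the transitions, one may replace $r_t$ by $(r_t+P_tv_t)/(1+\|v_t\|_\infty)$ for any known functions $v_t$. The proofs then hold with $\sigma+2$ in place of $\sigma$.

One term that does not depend on $\epsilon$ involves
$$\rho=\sup\Big\{\min_{a\in\mathbb R}\|\theta(f)-a\mathbf 1\|:\ f\in\mathcal F,\ \|f\|_\infty\le1\Big\}\le\sqrt D .$$
The algorithms do not need to know $\nu$, $W$ or $\rho$.

## 5 Linear Representation Function Analysis

Let $\epsilon_0=D^{-1/2}\min\{1,H/D\}$.

**Theorem 1 (upper bound).** *Let Assumptions 1–3 hold, let $N\ge C\sigma^2\nu D$, and fix a state $s_1$. Suppose that one of the following holds:*

*(a) $\epsilon\le H$ and $NT\gg\sigma^2\nu D^2\left(W^2H^4/\epsilon^2+\rho^2H^2\right)$;*

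*(b) $\epsilon\le\epsilon_0$ and $NT\gg\sigma^2\nu W^2D\ell_DH^4/\epsilon^2$.*

*Run Algorithm 1. Then run Algorithm 3 in case (b) with $\ell_D<D$, and Algorithm 2 otherwise. The number of target queries is*
$$n=\tilde O\left(\frac{\sigma^2d\ell_dH^3}{\epsilon^2}+d^2H\right).\tag{1}$$
*With probability at least $1-\delta$, the resulting deterministic Markov policy is $\epsilon$-optimal at $s_1$.*

*Suppose also that $NT\gg\sigma^2\nu W^2D^2H^2/\epsilon^2$, which is automatic in case (a). Then $\tilde O(\sigma^2d^2H^2/\epsilon^2)$ further target queries give, with the same probability, a policy that is $\epsilon$-optimal at all states at once.*

**Theorem 2 (lower bound).** *Let $d\ge20$, $\min\{D,T\}\ge2d$, $H\ge4$, $A\ge2$ and $\epsilon\le c\min\{H,H^2\sqrt{\ell_D/D}\}$. Consider the instances satisfying Assumptions 1–3 with $\sigma=2$, $\nu=200d$ and $W=3$. Suppose an adaptive learner returns, on each of them, a policy that is $\epsilon$-optimal at a given state with probability at least $3/4$. Then*
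$$n\ge c\,\frac{d\ell_dH^3}{\epsilon^2}\qquad\text{and}\qquad nH+\frac{NT}d\ge c\,\frac{D\ell_DH^4}{\epsilon^2}.\tag{2}$$
*If the policy must be $\epsilon$-optimal at all states at once, then also*
$$n\ge c\,\frac{d^2H^2}{\epsilon^2}\qquad\text{and}\qquad n+\frac{NT}d\ge c\,\frac{D^2H^2}{\epsilon^2}.\tag{3}$$
*The hard instances satisfy Assumption 5.2 of [1] at every level.*

**Corollary (optimal trade-off).** *In the setting of Theorem 2, let $\epsilon\le c\epsilon_0$ and $N\ge CdD$. Then, up to logarithmic factors, (2) is necessary and sufficient for $\epsilon$-optimality at a given state.*

*Proof.* Necessity is Theorem 2. For sufficiency, one of $NT/d$ and $nH$ is at least half of their sum. In the first case apply Theorem 1(b). In the second, ignore the sources and apply Theorem 3 below with the exact $D$-dimensional features $\xi$. The terms $d^2H$ and $D^2H$ are dominated because $\epsilon^2\le1/D$. ∎

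**The value of a source query.** By (2), about $dH$ source queries replace one target query in the worst case. The factor $d$ arises because only a $1/d$ fraction of the sources need carry a given direction. The factor $H$ arises because the decisive target transitions can have variance $1/H$ while the source observations have constant variance.

**What remains of $\kappa$.** Conditioning enters Theorem 1 only through $\rho$, and $\rho^2$ is at most the constant $\kappa$ of the true orthonormal representation under any sampling distribution. The $\rho$ term is dominated once $\epsilon\le H/\rho$. It is within the source requirement of [1] whenever $\rho^2\le dH^3/\epsilon^2$.

## 6 General Representation Function Analysis

The target phase also works with nonlinear features. Let the target be a linear MDP with respect to any $d$-dimensional function space $\mathcal F$. Let $\hat\phi:\mathcal X\to\mathbb R^d$ be any learned representation, and put $\mathrm{dist}(f)=\min_w\|f-\hat\phi^\top w\|_\infty$.

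**Theorem 3 (general representations).** *Let Assumption 1 hold and let $\epsilon\le H$. Suppose that*
$$\mathrm{dist}(f)\le\frac{c\|f\|_\infty}{\sqrt dLH}\quad(f\in\mathcal F),\qquad \mathrm{dist}(Q_k^*)\le\frac{c\,\epsilon}{\sqrt dLH}\quad(k\le H).$$
*Run Algorithm 2 with $\hat\phi$ in place of $\xi$ and with $R=0$. It uses the number of queries in (1), and its policy is $\epsilon$-optimal at a given state with probability at least $1-\delta$. A further $\tilde O(\sigma^2d^2H^2/\epsilon^2)$ queries extend this to all states at once.*

Theorem 2 of [1] also rests on a uniform approximation of the true features, supplied by its Assumption 6.4. Given such an approximation at the accuracy above, Theorem 3 replaces its target cost $\kappa dH^5/\epsilon^2$. We do not improve the source cost for nonlinear classes.

## 7 Conclusion

For small $\epsilon$ and $N\gtrsim dD$, we have determined the optimal source and target budgets for transferring a linear representation, up to logarithmic factors. We do not know whether the condition $N\gtrsim dD$, or the $\epsilon$-independent terms in Theorem 1, are necessary. The optimal source cost for few actions and $\epsilon>\epsilon_0$ also remains open.

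# Appendix

## A Proof Sketch

**Error of each regression.** We split the error of Fit into noise and bias. The penalized design has effective dimension at most $3d$, and its bias is at most $3\|R\theta\|$. The noise needs to be small only on a set of states that every transition hits with high probability. This is why $\log A$ can replace a factor of $d$.

**From regression error to sub-optimality.** An increment over $b$ levels has size $O(b)$ and receives a budget proportional to $b$. The potential $\Psi$ shows that the resulting errors add up to $O(\eta LH)$.

**Reducing the source cost.** The representation error is a random vector, so its inner product with an independent unit vector is about $\sqrt D$ times smaller than its norm. The designs of Algorithm 2 depend on that error. Algorithm 3 therefore fixes the designs first, and only then uses an independent batch of source data.

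## B Linear Representation Class Analysis

### B.1 Basic Lemmas

Write $Y_i=\Theta+Z_i$. The entries of $Z_1,Z_2,Z_3$ are independent, centered and $\varsigma$-sub-Gaussian, with $\varsigma^2=6\sigma^2D/N$. Put
$$\lambda=\sqrt{T/\nu},\qquad\tau=\varsigma/\lambda,\qquad\zeta=C\tau\sqrt{D\iota},\qquad F=\Theta O .$$
Thus $\tau^2=6\sigma^2\nu D/(NT)$.

**Lemma 1 (source phase).** *Under the hypotheses of Theorem 1, with probability at least $1-4e^{-\iota}$,*
$$\sigma_d(F)\ge\lambda/2,\qquad \|RF\|\le\|\hat F-F\|\le\zeta\lambda/2 .$$
*On this event, every $f\in\mathcal F$ satisfies $\|R\theta(f)\|\le\zeta\min\{\|\theta(f)\|,\ \rho\|f\|_\infty\}$.*

*Proof.* Both cases of the theorem give $N\ge C\sigma^2\nu D$ and $NT\gg\sigma^2\nu D^2$. By Technical Lemma 2, $\|Z_1\|\le\lambda/4$. Weyl's inequality, applied twice, gives
$$\sigma_d(F)\ge\sigma_d(Y_1O)-\lambda/4=\sigma_d(Y_1)-\lambda/4\ge\lambda/2 .$$
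Since $O$ is independent of $Z_2$, Technical Lemma 2 also bounds the $D\times d$ matrix $\hat F-F=Z_2O$. Moreover $RF=R(F-\hat F)$.

The columns of $F$ span $U$. So every $\theta\in U$ equals $F\alpha$ with $\|\alpha\|\le2\|\theta\|/\lambda$, and $\|R\theta\|\le\zeta\|\theta\|$. For the bound with $\rho$, apply this to $\theta-a\mathbf 1\in U$ and use $R\mathbf 1=0$. ∎

Consider a call of Fit whose response has mean function $f\in\mathcal F$. Put $\varepsilon_i=(y_i-f(x_i))/u(x_i)$. The call is *valid* if, given the past, $\mathbb E\varepsilon_i^2\le v$ and $|\varepsilon_i|\le v$ almost surely for all $i$. Validity is determined before the call draws its samples.

**Lemma 2 (penalized design).** *For all $x$ we have $z_x^\top\Lambda^{-1}z_x\le6d/m$ and*
$$\frac{\hat f(x)-f(x)}{u(x)}=\mathcal N(x)-c_x^\top(\theta(f)-o),\tag{4}$$
*where $\mathcal N(x)=z_x^\top\Lambda^{-1}\sum_iz_{x_i}\varepsilon_i$ and $c_x=\frac mdR\Lambda^{-1}z_x$. Moreover $\|c_x\|\le3$.*

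*A valid uniform call has $\max_x|\mathcal N(x)|\le\gamma$ with probability at least $1-2e^{-\iota}$. A valid pointwise call has $|\mathcal N(x)|\le\gamma$ with probability at least $1-2e^{-\iota'}$ for each fixed $x$.*

*Proof.* The vectors $z_x$ span $\mathbb R^D$, $\dim\ker R\le2d$ and $m\ge6d$. So the maximal determinant is positive. Let $\Sigma=\sum_iz_{x_i}z_{x_i}^\top$. From $\Lambda\succeq\frac mdR$ we get $\|R\Lambda^{-1/2}\|^2\le d/m$.

Choose a $\Lambda$-orthonormal basis $(w_j)$ whose first vectors span $\ker R$. Then $\Lambda^{-1}=\sum_jw_jw_j^\top$ and $\operatorname{tr}(\Lambda^{-1}\Sigma)=\sum_jw_j^\top\Sigma w_j$. Each of the first vectors contributes $1$. Each later $w_j$ is $\Sigma$-orthogonal to $\ker R$, which contains $Rw_j-w_j$. Hence $w_j^\top\Sigma w_j\le(Rw_j)^\top\Sigma Rw_j$. Since $\operatorname{tr}\Sigma\le m$,
$$\operatorname{tr}(\Lambda^{-1}\Sigma)\le2d+\operatorname{tr}(\Sigma R\Lambda^{-1}R)\le3d .$$

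Write $h(x)=z_x^\top\Lambda^{-1}z_x$. Some $i$ has $h(x_i)\le3d/m\le1/2$. Replacing $x_i$ by $x$ multiplies the determinant by
$$(1-h(x_i))(1+h(x))+(z_x^\top\Lambda^{-1}z_{x_i})^2 .$$
This is at most $1$ by optimality, so $h(x)\le6d/m$. Consequently $\|c_x\|\le\frac md\sqrt{d/m}\sqrt{6d/m}\le3$. Identity (4) follows from the normal equations.

The coefficients $a_i=z_x^\top\Lambda^{-1}z_{x_i}$ satisfy $\sum_ia_i^2\le6d/m$ and $|a_i|\le6d/m$. Technical Lemma 1 gives
$$|\mathcal N(x)|=O\big(\sqrt{vd\iota'/m}+vd\iota'/m\big),$$
which proves the pointwise claim.

For the uniform claim, apply that lemma to the vectors $\Lambda^{-1/2}z_{x_i}\varepsilon_i$. Their total variance is at most $3dv$, and their norms are at most $v\sqrt{6d/m}$. Cauchy–Schwarz then gives $\max_x|\mathcal N(x)|=O(\sqrt{vd^2\iota/m}+vd\iota/m)$. ∎

With zero offset, (4) and $c_x=Rc_x$ give
$$|\hat f(x)-f(x)|\le u(x)\big(|\mathcal N(x)|+\Delta(f)\big)\tag{5}$$
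for the seminorm $\Delta(f)=3\|R\theta(f)\|$. Our analysis of Algorithm 2 will use only (5), the noise bounds, and the conditions
$$\Delta(f)\le\frac\eta\epsilon\|f\|_\infty\qquad(f\in\mathcal F),\tag{6}$$
$$\Delta(Q_k^*)\le\eta/8\qquad(k\le H).\tag{7}$$

There are at most $8H^2$ uniform calls altogether. With probability at least $1-\delta/10$, every valid one has $\max_x|\mathcal N(x)|\le\gamma$. Call this event $\mathcal E$.

**Lemma 3 (weights).** *Assume $\mathcal E$ and (6). If $\|g\|_\infty\le2b\le2H$, then $u=\mathrm{Weight}(g,b)$ satisfies, for all $x$,*
$$\mathrm{Var}_x(g)/b\le u(x)^2\le3\big(1+\mathrm{Var}_x(g)/b\big)\le15H .$$

*Proof.* The lower bound holds initially. Suppose it holds before a round. The map $t\mapsto t^2/b$ is $4$-Lipschitz on $[-2b,2b]$, and both responses have range at most $4b$. So both calls are valid. By (6), both mean functions have $\Delta\le1/40$. By (5), both errors are at most $u/20$. Therefore
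$$\big|p_2-p_1^2/b-\mathrm{Var}(g)/b\big|\le u/20+4u/20=u/4 .$$
The new weight $u'$ thus satisfies $\mathrm{Var}(g)/b\le u'^2\le1+\mathrm{Var}(g)/b+u^2/2$. Iterating $\log_2(4b)$ times from $u^2=4b$ gives the upper bound. ∎

**Lemma 4 (rare states).** *Let $\mathcal G\subseteq\mathcal S$ be a random set with $\Pr(s\notin\mathcal G)\le4He^{-\iota}$ for each $s$. With probability at least $1-\delta/10$, we have $s_1\in\mathcal G$ and $P(\mathcal G^c|x)\le\beta$ for all $x$.*

*Proof.* The vectors $P(\cdot|x)$ span a space of dimension at most $d$. Choose a basis among them of maximal volume. By Cramer's rule, every $P(\cdot|x)$ has coefficients in $[-1,1]$ in this basis. So it is dominated by the sum $\mu$ of the basis vectors, which is a fixed measure of mass at most $d$.

Now $\mathbb E\mu(\mathcal G^c)\le4dHe^{-\iota}=\beta\delta/25$. Apply Markov's inequality, and add $\Pr(s_1\notin\mathcal G)\le\delta/25$. ∎

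The next lemma is deterministic. It is a finite-horizon version of the argument of [15] that allows a set of exceptional states.

**Key Lemma (planning).** *Let $1\le K\le H$, and let $P(\mathcal G^c|x)\le\beta$ for all $x$. Suppose that on $\mathcal G\times\mathcal A$ we have $|\hat f_0-r|\le\eta$ and, for $1\le k<K$,*
$$|\hat f_k-Pg_k|\le\eta u_k,\qquad 1\le u_k^2\le9\big(1+\mathrm{Var}(g_k)/b_k\big).$$
*Then $|\hat V_K-V_K^*|$ and $V_K^*-V_K^\pi$ are at most $\epsilon/8$, both on $\mathcal G$ and in $\|\cdot\|_P$.*

*Proof.* Throughout, $x=(s,a)$ with $s\in\mathcal G$, and $k<K$. Clipping gives $\|\hat V_i-\hat V_j\|_\infty\le2|i-j|$. Put $B_k=\sum_{j\in\mathcal C(k)}u_j$. The increments $g_j$ over $\mathcal C(k)\setminus\{0\}$ sum to $\hat V_k$, so
$$0\le(\hat Q_{k+1}-r-P\hat V_k)(x)\le2\eta B_k(x).\tag{8}$$

*Step 1: optimism.* We show by induction on $k$ that
$$\hat V_{k+1}(s)\ge(r+P\hat V_k)(x).\tag{9}$$
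This follows from (8) unless the upper clip is active. In that case, for $k\ge1$,
$$\hat V_{k+1}(s)=\hat V_k(s)+2\ge(r+P\hat V_{k-1})(x)+2\ge(r+P\hat V_k)(x).$$
For $k=0$, use $2\ge r(x)$.

*Step 2: the potential.* Fix $b$, and let $j=b\lfloor k/b\rfloor$ and $g=\hat V_j-\hat V_{j-b}$. When $j$ advances by $b$, the first two terms of $\Psi$ fall by at most $16b+4b$, and the term $20j$ rises by $20b$. Hence $\Psi_{b,k+1}\ge\Psi_{b,k}+25$ at every state. Also $\Psi_{b,0}=0$ and $\Psi_{b,i}\le61i$ for all $i\le H$. It follows that
$$0=E_0\le E_1\le\dots\le E_H\le1220\eta LH\le0.02\epsilon .$$

Suppose $j\ge b$. For $i\in\{j,j-b\}$ put $\chi_i=\hat V_i(s)-P\hat V_i(x)+3$, which is nonnegative by (9). Then $|g(s)-Pg(x)|\le\chi_j+\chi_{j-b}$. Since $|g|\le2b$,
$$P(g^2)(x)-g(s)^2\ge\mathrm{Var}_x(g)-4b(\chi_j+\chi_{j-b}).$$
Therefore
$$\Psi_{b,k}(s)-P\Psi_{b,k}(x)=4(\chi_j+\chi_{j-b}-6)+\frac{P(g^2)(x)-g(s)^2}b\ge\frac{\mathrm{Var}_x(g)}b-24 .$$
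The final bound is trivial for $j=0$. In all cases, $\Psi_{b,k+1}(s)-P\Psi_{b,k}(x)\ge1+\mathrm{Var}_x(g)/b$.

The nonzero $j\in\mathcal C(k)$ have distinct $b_j$ and satisfy $j=b_j\lfloor k/b_j\rfloor$. Summing over $b$ and using $u_j\le u_j^2$ gives $B_k(x)\le10\sum_b(\Psi_{b,k+1}(s)-P\Psi_{b,k}(x))$. That is,
$$E_{k+1}(s)-PE_k(x)\ge2\eta B_k(x).\tag{10}$$

*Step 3: the policy.* By construction, $\underline V_k\ge\hat V_k-E_k$ and $\underline V_{k+1}\ge\underline V_k-1$ at every state. We show by induction on $k$ that, for $x=(s,\pi_{k+1}(s))$,
$$\underline V_{k+1}(s)\le(r+P\underline V_k)(x).\tag{11}$$
If the action is inherited from $\pi_k$, then for $k\ge1$,
$$\underline V_{k+1}(s)=\underline V_k(s)-1\le(r+P\underline V_{k-1})(x)-1\le(r+P\underline V_k)(x).$$
For $k=0$, use $-1\le r(x)$.

Otherwise $\hat V_{k+1}-E_{k+1}>\hat V_k-E_k-1$ at $s$. Since $E_{k+1}\ge E_k$, the lower clip is inactive, so $\hat V_{k+1}(s)\le\hat Q_{k+1}(x)$. By (8) and (10),
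$$\underline V_{k+1}(s)\le r(x)+P(\hat V_k-E_k)(x)\le(r+P\underline V_k)(x).$$

*Step 4: unrolling.* At every state, $|V_k^*-\hat V_k|\le3H$ and $\underline V_k-V_k^\pi\le3H$. So transitions out of $\mathcal G$ cost at most $3H\beta$ per step when we unroll (9) or (11). On $\mathcal G$ this gives
$$V_K^\pi\le V_K^*\le\hat V_K+3H^2\beta\le\underline V_K+E_K+3H^2\beta\le V_K^\pi+E_K+6H^2\beta\le V_K^\pi+0.08\epsilon .$$
Both quantities in the statement are thus at most $0.08\epsilon$ on $\mathcal G$. Passing to $\|\cdot\|_P$ adds at most $3H\beta\le0.03\epsilon$. ∎

### B.2 Proof of Theorem 1

Define $f_0=r=Q_1^*$ and, for $1\le k<H$,
$$f_k=P(V_k^*-V_{k^-}^*)=Q^*_{k+1}-Q^*_{k^-+1}.$$
We read $Pg_0$ as $r$. If the conclusion of the Key Lemma holds for all $K\le k$, then $\|Pg_k-f_k\|_\infty\le\epsilon/4$. Under (6), this gives
$$\Delta(Pg_k-f_k)\le\eta/4.\tag{12}$$

**Query count.** We have $\sum_{k<H}b_k\le HL$. The calls of Weight cost $\tilde O(d^2H)$. The main calls cost $\tilde O((H+\sigma^2)d\ell_d/\eta^2)$. In the first pass of Algorithm 3 they cost $\tilde O((H+\sigma^2)d^2/(D\eta^2))$, which is no larger. This proves (1).

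**Case (a).** We have $\zeta^2=O(\sigma^2\nu D^2\iota/(NT))$. The hypothesis therefore gives $3\zeta\rho\le\eta/\epsilon$ and $3\zeta WH\le\eta/8$. By Lemma 1, (6) and (7) hold.

Remove a state $s$ from $\mathcal S$ if some valid pointwise main call has $|\mathcal N(s,a)|>\eta/2$ for some $a$. Let $\mathcal G$ be the set that remains. Each state is removed with probability at most $2AHe^{-\iota'}=2He^{-\iota}$, so Lemma 4 applies. Work on its event and on $\mathcal E$.

By Lemma 3, all main calls are valid and the weights satisfy the hypothesis of the Key Lemma. We verify its other hypothesis by induction on $k$. Suppose calls $0,\dots,k-1$ are accurate as required. Then the Key Lemma holds for $K\le k$, so (12) holds. By (7), $\Delta(f_k)\le\eta/4$. Now (5) gives $|\hat f_k-Pg_k|\le\eta u_k$ on $\mathcal G\times\mathcal A$.

The Key Lemma with $K=H$ finishes this case.

**Case (b).** If $\ell_D=D$, this follows from (a), because $\rho^2\le D\le1/\epsilon^2$. So assume $\ell_D=\log_2A$. The hypothesis gives, for a constant $c$ as small as we wish,
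$$\tau WH\sqrt{\iota'}\le c\eta,\qquad\zeta WH\le c\sqrt D\eta .\tag{13}$$
In particular $\zeta\le1/2$. Since $D\epsilon\le H$, we also have $3\zeta\rho\le3cD\eta/H\le\eta/\epsilon$. So (6) holds.

*First pass.* Put $\bar\epsilon=\sqrt D\epsilon\le\min\{1,H/D\}$ and $\bar\eta=\sqrt D\eta$. Conditions (6) and (7) hold for $(\bar\epsilon,\bar\eta)$, the latter by (13). All calls are uniform, so the argument of case (a) applies with $\mathcal G=\mathcal S$. Write $\bar V_k$ and $\bar g_k$ for the values and increments of this pass. Then
$$\|\bar V_k-V_k^*\|_\infty\le\bar\epsilon/8,\qquad\|\bar f_k-f_k\|_\infty\le\bar\eta\sqrt{15H}+\bar\epsilon/4\le\bar\epsilon .$$
Hence $\|\bar\theta_k-\theta(f_k)\|\le\sqrt D\bar\epsilon\le H/\sqrt D$. Also $\|\theta(f_k)\|\le2WH$.

*The offsets.* Let $\alpha_k=\hat F^\dagger\bar\theta_k$, so that $o_k=F\alpha_k+Z_3O\alpha_k$. Lemma 1 gives $\sigma_d(\hat F)\ge\lambda/4$, so $\|\alpha_k\|\le12WH/\lambda$. Write $\theta(f_k)=F\alpha_k^*$, where $\|\alpha_k^*\|\le4WH/\lambda$. Then
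$$\alpha_k-\alpha_k^*=\hat F^\dagger\big(\bar\theta_k-\theta(f_k)-(\hat F-F)\alpha_k^*\big).$$
Using Lemma 1, (13) and $D\eta\le H$,
$$\|R(\theta(f_k)-F\alpha_k)\|\le\frac{\zeta\lambda}2\cdot\frac4\lambda\Big(\frac H{\sqrt D}+2\zeta WH\Big)\le(2c+4c^2)\eta\le\frac\eta{24}.\tag{14}$$

*Second pass.* By (4), main call $k$ satisfies
$$\frac{(\hat f_k-Pg_k)(x)}{u_k(x)}=\mathcal N(x)-c_x^\top\theta(Pg_k-f_k)-c_x^\top(\theta(f_k)-F\alpha_k)+c_x^\top Z_3O\alpha_k .\tag{15}$$
The vector $c_x$ depends only on $R$, the reused weight $u_k$ and the fixed sample size. Thus $c_x$, $O$ and $\alpha_k$ are determined by $Y_1$, $Y_2$ and the first pass, which are jointly independent of $Z_3$.

Condition on these, and on the bounds just proved. The last term of (15) is then sub-Gaussian with parameter $3\varsigma\|\alpha_k\|\le36\tau WH$. By (13), its absolute value exceeds $\eta/8$ with probability at most $2e^{-\iota'}$.

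Define $\mathcal G$ as in case (a), and also remove every state at which this last term exceeds $\eta/8$ in absolute value for some $k$ and some action. Each state is removed with probability at most $4He^{-\iota}$, so Lemma 4 applies.

We again argue by induction on $k$. Call $0$ is always valid. For $k\ge1$, suppose the conclusion of the Key Lemma holds for $K\le k$. Then $|g_k-\bar g_k|\le(\epsilon+\bar\epsilon)/4\le1/2$ on $\mathcal G$, and $|g_k-\bar g_k|\le4H$ everywhere. So
$$\mathrm{Var}_x(g_k-\bar g_k)\le1/4+16H^2\beta\le1\qquad\text{for all }x .$$
Lemma 3, applied to $\bar g_k$, now gives
$$\mathrm{Var}(g_k)\le2b_ku_k^2+2\le4b_ku_k^2,\qquad u_k^2\le3\Big(1+\frac{2\mathrm{Var}(g_k)+2}{b_k}\Big)\le9\Big(1+\frac{\mathrm{Var}(g_k)}{b_k}\Big).$$
So call $k$ is valid, and its weight satisfies the hypothesis of the Key Lemma.

On $\mathcal G\times\mathcal A$, the four terms of (15) are at most $\eta/2$, $\eta/4$, $\eta/8$ and $\eta/8$ in absolute value. The middle two bounds come from (12) and (14). This closes the induction, and the Key Lemma with $K=H$ applies.

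**All initial states.** The extra hypothesis gives $\Delta(Q_H^*)\le3\zeta WH\le\epsilon/32$. Make one more uniform call, with zero offset:
$$\tilde Q=H\cdot\mathrm{Fit}\Big(\frac{\tilde r+\hat V_{H-1}(s')}{H},\ 1,\ 25\sigma^2,\ \frac{\epsilon}{16H}\Big).$$
It is valid and costs $\tilde O(\sigma^2d^2H^2/\epsilon^2)$ queries. We have $\|r+P\hat V_{H-1}-Q_H^*\|_\infty\le\epsilon/8$. So (5) and (6) give
$$\|\tilde Q-Q_H^*\|_\infty\le\epsilon/16+(\epsilon/32+\eta/8)+\epsilon/8\le\epsilon/4 .$$
Replace $\pi_H$ by the greedy rule for $\tilde Q$. At any state, the first action loses at most $\epsilon/2$. The remaining steps lose at most $\|V^*_{H-1}-V^\pi_{H-1}\|_P\le\epsilon/8$.

In every case, the failure probabilities of Lemma 1, $\mathcal E$ and Lemma 4 sum to less than $\delta$. ∎

### B.3 Proof of Theorem 2

We build one family with $q=d$ and one with $q=D$. Each is indexed by a sign vector $\omega\in\{\pm1\}^p$. Each has a version I, used for (2), and a version II, used for (3). The learner may know everything except $\omega$.

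**The subspace.** Let $h_0,\dots,h_p$ be vectors of the form $(e_i-e_{i'})/\sqrt2$ with disjoint supports. The supports lie in $\{7,\dots,d-1\}$ if $q=d$, and in $\{d-1,\dots,D\}$ if $q=D$. In both cases the largest possible $p$, denoted $p_0$, is at least $q/5$. For a number $\gamma$ with $\gamma\sqrt p\le1$, put
$$w_\omega=h_0+\gamma\sum_{i=1}^p\omega_ih_i .$$
We define $U$ by an orthogonal basis $v_1,\dots,v_d$.

- For $q=d$, take $e_1,\dots,e_{d-1}$ and the normalized indicator of $\{d,\dots,D\}$.
- For $q=D$, take $e_1,\dots,e_{d-2}$, $w_\omega$, and the normalized indicator of $\{d-1,\dots,D\}$.

In both cases $1\le\|v_i\|\le\sqrt2$, and $U$ contains $\mathbf 1$, $e_1,\dots,e_6$ and $w_\omega$.

**States and features.** There are states $z_1,\dots,z_D$ with $\xi(z_i,a)=e_i$ for every action.

In version I, let $l=\min\{p_0,\lfloor\log_2A\rfloor\}$, $J=\lfloor p_0/l\rfloor$ and $p=Jl\ge p_0/2$. Map the actions onto $\{\pm1\}^l$, and add *pool states* $s_1,\dots,s_J$ with
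$$\xi(s_j,a)=\frac{1-1/H}2(e_3+e_4)+\frac1He_5+\frac1{2\sqrt l}\sum_{i=1}^la_ih_{(j-1)l+i}.$$

In version II, let $p=p_0$ and map the actions onto $\{\pm1\}$. For each $y\in\{-1,0,1\}^p$, add a state $\tilde s_y$ with
$$\xi(\tilde s_y,a)=\frac12(e_5+e_6)+\frac a{2\sqrt p}\sum_{i=1}^py_ih_i .$$

All features have norm at most $1$ and coordinate sum $1$.

**Sources.** The reward vectors cycle through the $2d$ choices $\frac12(e_1-e_2)\pm\frac1{10}v_i$. Then $r_t(z_1)\ge0.4$ and $r_t(z_2)\le-0.4$, and $|r_t|\le0.15$ at all other states. Set
$$P_t(z_1|x)=1-P_t(z_2|x)=\frac{r_t(x)-r_t(z_2)}{r_t(z_1)-r_t(z_2)} .$$
These are probabilities, and they lie in $\mathcal F$. Observed rewards are $\pm1$ and are independent of the next state.

The states $z_1$ and $z_2$ are absorbing, and the expected next reward equals the current one. So the optimal $k$-step action-value function of source $t$ is $kr_t$. Moreover,
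$$\Theta\Theta^\top\succeq\frac{\lfloor T/(2d)\rfloor}{50}\sum_iv_iv_i^\top,\qquad\text{so}\qquad\sigma_d^2(\Theta)\ge\frac T{200d}.$$
Thus the regularity and diversity conditions of [1] hold for the sources at every level.

**Target.** The reward is $r=\xi^\top(e_1-e_2)$, observed without noise. The probabilities of moving to $z_1$ and to $z_2$ are
$$\tfrac12\,\xi(x)^\top\big(\mathbf 1-e_3-e_4\pm(e_1-e_2+w_\omega)\big).$$
The remaining mass $\xi(x)^\top(e_3+e_4)$ goes to a uniformly random pool state in version I, and to $z_5$ in version II. In version I we also require $\gamma\sqrt l\le1/H$. These are then probabilities, and they lie in $\mathcal F$.

The states $z_1$ and $z_2$ are absorbing, with rewards $1$ and $-1$. Hence
$$\theta(Q_k^*)=k(e_1-e_2)+(k-1)w_\omega+\bar v_k(e_3+e_4)$$
for some $|\bar v_k|\le k$. Its norm lies in $[k,3k]$, as required.

**Information.** Flipping $\omega_i$ changes each reward or transition probability at $x$ by at most $\gamma|\xi(x)^\top h_i|$. Every probability that can change is at least $1/8$, except at pool states of the target, where it is at least $1/(4H)$. No source depends on $\omega$ if $q=d$, and at most $2T/d$ sources do if $q=D$.

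Let $\mathbb P_\omega$ be the law of the whole interaction, and let $\omega^{(i)}$ be $\omega$ with sign $i$ flipped. Apply the chain rule, the bound $\mathrm{KL}\le\chi^2$, and $\sum_i(\xi^\top h_i)^2\le1$. This gives
$$\sum_{i=1}^p\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^{(i)}})\le C\gamma^2M,\qquad M=\mathbb 1\{q=D\}\frac{NT}d+\begin{cases}nH&\text{in version I},\\ n&\text{in version II}.\end{cases}$$
Take $\omega$ uniform. By the two-point testing bound in each coordinate, Pinsker's inequality and Cauchy–Schwarz, every estimator has expected Hamming error at least $\frac p2\big(1-\sqrt{C\gamma^2M/p}\big)$.

An estimator whose error is at most $p/10$ with probability $3/4$ has expected error at most $0.35p$. Its existence therefore forces
$$M\ge cp/\gamma^2 .\tag{16}$$
We now extract such an estimator from the returned policy, which may be randomized and history dependent.

**Version I.** Set $\gamma=320\epsilon/(H^2\sqrt l)$. The range of $\epsilon$ gives both constraints on $\gamma$, because $l/p=\Omega(\ell_q/q)$ and $\ell_q/q\ge\ell_D/D$.

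Start at $s_1$. The process stays in the pool with probability $1-1/H$ per step, whatever the action and $\omega$. Given that it is in the pool at step $h$, the law of its state index $j_h$ and action $a_h$ depends only on the policy. For $h\ge2$, the index $j_h$ is uniform.

Let $\omega_{[j]}$ be the $j$-th block of $l$ signs, and put $c_h=(1-1/H)^{h-1}(H-h)$. The sub-optimality equals
$$\frac\gamma{2\sqrt l}\sum_{h=1}^Hc_h\,\mathbb E\big[l-\langle a_h,\omega_{[j_h]}\rangle\big].$$
For $H\ge4$ we have $\sum_{h\ge2}c_h\ge(H-1)(H-2)/(2e)\ge H^2/16$.

Let $\bar\omega_{[j]}$ be the $c_h$-weighted average of $\mathbb E[a_h\mid j_h=j]$ over $h\ge2$. It is a function of the policy alone. The sub-optimality is at least
$$\frac{H^2\gamma\sqrt l}{32p}\|\bar\omega-\omega\|_1=\frac{10\epsilon}p\|\bar\omega-\omega\|_1 .$$
If the policy is $\epsilon$-optimal, then $\operatorname{sign}(\bar\omega)$ has at most $p/10$ errors. By (16), $M=\Omega(plH^4/\epsilon^2)=\Omega(q\ell_qH^4/\epsilon^2)$. The two values of $q$ give (2).

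**Version II.** Set $\gamma=40\epsilon/(H\sqrt p)$. Suppose $\omega$ and $\omega'$ differ exactly on a set $I$. Let $y$ equal $\omega$ on $I$ and zero elsewhere.

At $\tilde s_y$, action $a$ has value $a(H-1)\gamma|I|/(2\sqrt p)$ under $\omega$, and the opposite value under $\omega'$. So the two sub-optimalities of any policy at this state sum to $(H-1)\gamma|I|/\sqrt p\ge30\epsilon|I|/p$. A policy can therefore be $\epsilon$-optimal everywhere in both instances only if $|I|\le p/15$.

Estimate $\omega$ by any sign vector for which the returned policy is $\epsilon$-optimal everywhere, or arbitrarily if there is none. By (16), $M=\Omega(q^2H^2/\epsilon^2)$. The two values of $q$ give (3). ∎

### B.4 Technical Lemmas

**Technical Lemma 1** (Bernstein's inequality in Euclidean space [22]). *Let $X_i$ be independent centered random vectors with $\|X_i\|\le M$ and $\sum_i\mathbb E\|X_i\|^2\le V$. With probability at least $1-2e^{-t}$, we have $\|\sum_iX_i\|\le C(\sqrt{Vt}+Mt)$.*

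**Technical Lemma 2** (standard). *Let $Z$ be a random $p\times q$ matrix such that $y^\top Zw$ is centered and $\varsigma$-sub-Gaussian for all unit vectors $y,w$. With probability at least $1-2e^{-t}$, we have $\|Z\|\le C\varsigma\sqrt{p+q+t}$.*

*Proof.* Take $1/4$-nets of the two unit spheres, of sizes at most $9^p$ and $9^q$. Then $\|Z\|$ is at most twice the maximum of $|y^\top Zw|$ over the nets. Apply a union bound. ∎

## C General Representation Class Analysis

**Proof of Theorem 3.** Work in the span of the vectors $\hat\phi(x)$. With $R=0$ we have $\operatorname{tr}(\Lambda^{-1}\Sigma)\le d$, without any bound on the feature norms. So the leverage and noise bounds of Lemma 2 hold unchanged.

Write $f=\hat\phi^\top w+e$ with $\|e\|_\infty=\mathrm{dist}(f)$. With $a_i=z_x^\top\Lambda^{-1}z_{x_i}$, the normal equations give
$$\frac{\hat f(x)-f(x)}{u(x)}=\mathcal N(x)+\sum_ia_i\frac{e(x_i)}{u(x_i)}-\frac{e(x)}{u(x)} .$$
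We have $u\ge1$ and $\sum_i|a_i|\le(m\sum_ia_i^2)^{1/2}\le\sqrt{6d}$. Hence (5) holds with the seminorm $\Delta(f)=4\sqrt d\,\mathrm{dist}(f)$.

For small $c$, the hypotheses of Theorem 3 give (6) and (7), and thus also $\Delta(Q_H^*)\le\epsilon/32$. The query count, the induction in case (a) and the final step in Section B.2 use no other property of the representation. They therefore prove the theorem. ∎
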